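# A SHORT CONVERGENCE PROOF FOR SCALAR ASYNCHRONOUS SUBGRADIENT OPTIMIZATION IN NOISY NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem stated by Soh, Quek and Tay for gossip subgradient optimization over noisy links. The nodes of a connected network hold convex functions of one real variable, with bounded subgradients, whose sum has a minimizer. The subgradient errors have bounded conditional variance, the link noise has summable variance, and both are centered given the past and the communicating pair. Then all node values converge almost surely to a common minimizer. The proof replaces the usual Lyapunov analysis by the convergence of a monotone sequence. Two counterexamples show that the original noise assumptions must be made precise, since the theorem is false under their weakest reading.

***Index Terms*—** gossip, subgradient, communication noise, almost sure convergence

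## 1. INTRODUCTION

Gossip algorithms let a network compute through exchanges between pairs of neighbors, with no coordinator [1]. To minimize a sum of private functions, two communicating nodes can average their values and then each take a subgradient step. Ram, Nedić and Veeravalli [2] analyzed this method over exact links, with each node using the reciprocal of its own update count as its step size. Soh, Quek and Tay [3] added link noise. Their main result, stated without proof, is that the node values still converge to a common minimizer.

The established way of proving such results, for which we take [4, Sec. IV] as reference, has four parts:

1. Expand the squared distance to a minimizer, replacing the random step sizes by deterministic ones up to an error $O(k^{-3/2+q})$, where $0<q<1/2$.
2. Show that the disagreement between nodes, weighted by $1/k$, is summable.
3. Apply the Robbins–Siegmund almost-supermartingale theorem [5] at each minimizer.
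4. Extract an optimal cluster point and show that it is the limit.

This method also handles vector variables and constraints. Related algorithms with noisy links are treated by supermartingale methods in [6, 7].

The theorem of [3] is posed on the real line, where much less is needed. This paper makes two contributions.

(a) We prove the theorem, under the assumptions of Section 2.1, without any of these four parts. We compare every subgradient with its value at one fixed point. The unequal step sizes then contribute only a convergent series, as does the noise. Unless the network average already tends to a chosen minimizer, removing these series makes it eventually monotone. One inequality then gives boundedness, convergence and optimality.

(b) We show by example why two of the noise assumptions in [3] need a precise reading.

Several ingredients are classical. Summing the noise by martingale convergence and then arguing along one path on the real line goes back to Blum [8]. Borkar [9] showed that step sizes indexed by local counts equalize the cumulative steps of different nodes. Absorbing a convergent series into the iterate is a standard device in stochastic approximation. Our consensus argument is the usual mean-square contraction [1, 2]; see [10, Lemma 1] for a recent version. What we have not seen elsewhere is their combination in the proof of Theorem 2.

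Section 2 describes the model, Section 3 contains the whole proof, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. SYSTEM MODEL AND NOTATION

Consider a connected undirected graph on the nodes $1,\dots,n$, with $n\ge2$. Node $i$ holds a function $f_i:\mathbb R\to\mathbb R$, and the goal is to minimize $f=\sum_i f_i$. We write $\nabla f_i$ for the derivative of $f_i$ or, if $f_i$ is convex, for a chosen subgradient.

The nodes have independent Poisson clocks of rate 1. At the $k$-th tick in the network, the node $s(k)$ whose clock ticked contacts a uniformly chosen neighbor $r(k)$. These two nodes are called *active*. The pairs $(s(k),r(k))$ are identically distributed, and each is independent of everything in the earlier exchanges.

Let $\Gamma_i(k)$ count the exchanges among the first $k$ in which node $i$ is active. The step sizes are

$$
a_i(k)=\begin{cases}1/\Gamma_i(k), & i\in\{s(k),r(k)\},\\ 0,&\text{otherwise.}\end{cases}
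$$

The two active values are averaged by the matrix

$$
\mathbf W(k)=I-\tfrac12(\mathbf e_{s(k)}-\mathbf e_{r(k)})(\mathbf e_{s(k)}-\mathbf e_{r(k)})^T,
$$

where $\mathbf e_i$ is the $i$-th coordinate vector. Starting from a fixed $\mathbf x(0)\in\mathbb R^n$, the node values evolve by

$$
\boldsymbol\chi(k)=\mathbf W(k)\mathbf x(k-1)+\mathbf w(k),\qquad \mathbf x(k)=\boldsymbol\chi(k)+\mathbf p(k), \tag{1}
$$

where

$$
p_i(k)=-a_i(k)\big(\nabla f_i(\chi_i(k))+\epsilon_i(k)\big).
$$

Here $\epsilon_i(k)$ is the subgradient error and $\mathbf w(k)$ is the link noise, which may or may not be confined to the active nodes. This is recursion (5) of [3], where the noise is written as $\mathbf w(k)=\mathbf B(k)\mathbf m(k)$ for a random matrix $\mathbf B(k)$ and a random vector $\mathbf m(k)$.

The network average and the disagreement vector are

$$
y(k)=\frac1n\sum_i x_i(k),\qquad \mathbf d(k)=\mathbf x(k)-y(k)\mathbf 1 .
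$$

### 2.1. Assumptions

Let $F(k-1)$ be the history up to the $k$-th tick, that is, the $\sigma$-algebra generated by the first $k-1$ exchanges and the pair $(s(k),r(k))$. In particular, $a_i(k)$ is $F(k-1)$-measurable.

**Assumption 1** *There is a constant $C$ with $|\nabla f_i(x)|\le C$ for all $i$ and $x$.*

**Assumption 2** *There is a constant $\nu$ such that, for every $k$ and both active nodes $i$,*

$$
\mathbb E[\epsilon_i(k)\mid F(k-1)]=0,\qquad \mathbb E[\epsilon_i(k)^2\mid F(k-1)]\le\nu^2 .
$$

**Assumption 3** *We have $\mathbb E[\mathbf w(k)\mid F(k-1)]=0$ for every $k$, and $\sum_k\mathbb E\|\mathbf w(k)\|^2<\infty$.*

Assumptions 1 and 2 are those of [3], with the history understood to include the current pair. Connectivity is implicit in [3]. For the link noise, [3] assumes $\mathbb E[\mathbf m(k)\mid F(k-1),\mathbf B(k)]=0$ and

$$
\sum_{k=1}^\infty\lambda_1\{\mathbb E[\mathbf B(k)^T\mathbf B(k)]\}\,\mathbb E\|\mathbf m(k)\|^2<\infty, \tag{2}
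$$

where $\lambda_1$ denotes the largest eigenvalue. These conditions imply Assumption 3 when $\mathbf B(k)$ and $\mathbf m(k)$ are independent, and in particular when $\mathbf B(k)$ is deterministic. Indeed, dropping the indices,

$$
\mathbb E\|\mathbf w\|^2=\mathbb E\big[\mathbf m^T\,\mathbb E[\mathbf B^T\mathbf B]\,\mathbf m\big]\le\lambda_1\{\mathbb E[\mathbf B^T\mathbf B]\}\,\mathbb E\|\mathbf m\|^2,
$$

and $\mathbb E[\mathbf w\mid F]=\mathbb E\big[\mathbf B\,\mathbb E[\mathbf m\mid F,\mathbf B]\mid F\big]=0$. In place of independence, it suffices that $\mathbb E[\|\mathbf m\|^2\mid\mathbf B]$ be constant. The same bound then holds with an extra factor $n$, because $\|\mathbf w\|^2\le\operatorname{tr}(\mathbf B^T\mathbf B)\|\mathbf m\|^2$.

In [3], the independence of $\mathbf B(k)$ and $\mathbf m(k)$ is expressed only through conditional means, and the history could be read as excluding the current pair. Section 4 shows that either of these weaker readings makes the theorem false.

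## 3. CONVERGENCE RESULTS

We use two limit theorems from probability. The first is the strong law of large numbers for Bernoulli trials. The second is that a series of martingale differences $\xi(k)$ converges almost surely if $\sum_k\mathbb E[\xi(k)^2]<\infty$.

**Lemma 1** *For every node $i$, we have $\sum_k a_i(k)^2\le2$, and the series $\sum_k\big(a_i(k)-1/k\big)$ converges with probability 1.*

*Proof.* The nonzero steps of node $i$ are $1,\frac12,\frac13,\dots$ in this order, which gives the first claim. By the strong law, $\Gamma_i(k)/k\to\gamma_i$ almost surely, where $\gamma_i\ge1/n$ is the probability that $i$ is active. Let $H_j=1+\frac12+\dots+\frac1j$. Since $H_j-\log j$ converges,

$$
\sum_{l=1}^k\Big(a_i(l)-\frac1l\Big)=H_{\Gamma_i(k)}-H_k\longrightarrow\log\gamma_i . \qquad\blacksquare
$$

Conditioning on $F(k-1)$ and using the first claim, we obtain from Assumptions 1 and 2 that

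$$
\sum_k\mathbb E\big[a_i(k)^2\epsilon_i(k)^2\big]\le2\nu^2,\qquad \sum_k\mathbb E\|\mathbf p(k)\|^2\le4n(C^2+\nu^2). \tag{3}
$$

We first prove the consensus theorem of [3], which does not need convexity.

**Theorem 1** *Let the graph be connected and let Assumptions 1–3 hold. Then, with probability 1, $\mathbf d(k)\to0$ and $\sum_k\|\mathbf d(k)\|/k<\infty$.*

*Proof.* For every $\mathbf v\in\mathbb R^n$,

$$
\|\mathbf W(k)\mathbf v\|^2=\|\mathbf v\|^2-\tfrac12\big(v_{s(k)}-v_{r(k)}\big)^2 .
$$

A unit vector orthogonal to $\mathbf 1$ has different entries at the ends of some edge, and that edge is chosen with positive probability. By compactness, there is $\rho\in(0,1)$ with $\mathbb E\|\mathbf W(k)\mathbf v\|^2\le\rho^2\|\mathbf v\|^2$ for all $\mathbf v\perp\mathbf 1$.

By (1), we have $\mathbf d(k)=\mathbf W(k)\mathbf d(k-1)+\mathbf u(k)$, where $\mathbf u(k)$ is the orthogonal projection of $\mathbf w(k)+\mathbf p(k)$ onto $\mathbf 1^\perp$. The matrix $\mathbf W(k)$ is independent of $\mathbf d(k-1)$. The inequality $\|\mathbf v+\mathbf u\|^2\le\|\mathbf v\|^2/\rho+\|\mathbf u\|^2/(1-\rho)$ therefore gives

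$$
\mathbb E\|\mathbf d(k)\|^2\le\rho\,\mathbb E\|\mathbf d(k-1)\|^2+\frac{\mathbb E\|\mathbf u(k)\|^2}{1-\rho}.
$$

The last term is summable by (3) and Assumption 3. Since $\rho<1$, it follows that $\sum_k\mathbb E\|\mathbf d(k)\|^2<\infty$, so $\sum_k\|\mathbf d(k)\|^2<\infty$ almost surely. This gives both claims, the second by the Cauchy–Schwarz inequality. $\blacksquare$

The main theorem uses only the first of these claims. It also uses the monotonicity of subgradients: if $f_i$ is convex and $x>b$, then $\nabla f_i(x)\ge\nabla f_i(b)$.

**Theorem 2** *Let the graph be connected and let Assumptions 1–3 hold. Suppose that every $f_i:\mathbb R\to\mathbb R$ is convex and that the set $X^*$ of minimizers of $f$ is nonempty. Then, with probability 1, the sequences $x_1(k),\dots,x_n(k)$ converge to the same point of $X^*$.*

*Proof.* **Step 1: fix a sample path.** Averaging preserves the sum of the node values, so (1) gives

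$$
n\big(y(k)-y(k-1)\big)=\xi(k)-\sum_i a_i(k)\nabla f_i(\chi_i(k)), \tag{4}
$$

where $\xi(k)=\sum_i\big(w_i(k)-a_i(k)\epsilon_i(k)\big)$. By Assumptions 2 and 3 and by (3), the $\xi(k)$ are martingale differences with summable second moments. Hence $\sum_k\xi(k)$ converges almost surely. By Theorem 1 and (3), we also have, almost surely,

$$
\boldsymbol\chi(k)-y(k)\mathbf 1=\mathbf d(k)-\mathbf p(k)\to0 .
$$

Fix a path on which these two facts and the conclusions of Lemma 1 and Theorem 1 hold. The rest of the proof is deterministic. Since $\mathbf d(k)\to0$, it suffices to show that $y(k)$ converges to a point of $X^*$.

Take $x^*\in X^*$. If $y(k)\to x^*$, we are done. Otherwise, after reflecting the real line if necessary, we may assume that

$$
L:=\limsup_k y(k)>x^*,
$$

where $L=+\infty$ is allowed for now.

**Step 2: compare the subgradients with their values at one point.** Choose any $b,b'$ with $x^*<b<b'<L$, and put $c=\sum_i\nabla f_i(b)$. This is a subgradient of $f$ to the right of a minimizer, so $c\ge0$. Rewrite (4) as

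$$
n\big(y(k)-y(k-1)\big)=\eta(k)-\frac ck-\sum_i a_i(k)\big(\nabla f_i(\chi_i(k))-\nabla f_i(b)\big),
$$

where

$$
\eta(k)=\xi(k)-\sum_i\Big(a_i(k)-\frac1k\Big)\nabla f_i(b).
$$

The numbers $\nabla f_i(b)$ do not depend on $k$, so $\sum_k\eta(k)$ converges by Step 1 and Lemma 1. Define

$$
z(k)=y(k)+\frac1n\sum_{l>k}\eta(l).
$$

Then $z(k)-y(k)\to0$, and

$$
n\big(z(k-1)-z(k)\big)=\frac ck+\sum_i a_i(k)\big(\nabla f_i(\chi_i(k))-\nabla f_i(b)\big). \tag{5}
$$

**Step 3: go backwards in time.** Choose $K$ such that $|\chi_i(k)-z(k)|<b'-b$ for all $i$ and all $k>K$. If $k>K$ and $z(k)>b'$, then every $\chi_i(k)$ exceeds $b$, so the sum in (5) is nonnegative. Thus, for $k>K$,

$$
z(k)>b'\quad\Longrightarrow\quad z(k-1)\ \ge\ z(k)+\frac{c}{nk}\ >\ b'. \tag{6}
$$

Since $\limsup_k z(k)=L>b'$, we have $z(k)>b'$ for arbitrarily large $k$. Applying (6) backwards from these indices shows that $z(k)>b'$ for *every* $k\ge K$.

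By (6) again, $z(k)$ is nonincreasing from $K$ on. It is bounded below, so it converges. Hence $L$ is finite and $y(k)\to L$. Summing the inequalities in (6) gives

$$
\frac cn\sum_{k=K+1}^{N}\frac1k\le z(K)-b'\qquad\text{for all }N>K.
$$

The harmonic series diverges, so $c=0$, which means that $b\in X^*$. Since $b$ was an arbitrary point of $(x^*,L)$ and $f$ is continuous, $L\in X^*$. $\blacksquare$

## 4. EXAMPLES

The following examples justify the reading of the assumptions in Section 2.1 and play no part in the proof. In both, every $f_i$ is zero, so $X^*=\mathbb R$.

**Example 1: conditional means do not suffice for the link noise.** Take two nodes and no subgradient errors. Let $J_k$ be Bernoulli with mean $1/k$, and let $\alpha_k,\beta_k$ be uniform random signs. All these variables are independent of each other and of the clocks. Set

$$
\mathbf B(k)=\alpha_kJ_kI,\qquad \mathbf m(k)=\beta_kJ_k\mathbf e_1 .
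$$

Each of $\mathbf B(k)$ and $\mathbf m(k)$ has mean zero given the other and the history, and $\mathbb E[\|\mathbf m(k)\|^2\mid F(k-1)]=1/k$. Thus Assumption 3 of [3] holds as printed. The series (2) equals $\sum_k k^{-2}$, so it converges.

However, $|x_1(k)-x_2(k)|=J_k$. By the second Borel–Cantelli lemma, this equals 1 infinitely often with probability 1. Even consensus fails.

**Example 2: the subgradient errors must be centered given the pair.** Take the path graph $1-2-3$ and no link noise. The activation probabilities are $(\gamma_1,\gamma_2,\gamma_3)=(\frac12,1,\frac12)$. Let $\epsilon_{s(k)}(k)$ equal $2$ if $s(k)=2$ and $-1$ otherwise, and let all other errors be zero. Given only the first $k-1$ exchanges, both $\epsilon_{s(k)}(k)$ and $\epsilon_{r(k)}(k)$ have mean zero.

Since $\Gamma_i(k)/k\to\gamma_i$, we have almost surely

$$
3k\big(y(k)-y(k-1)\big)=\theta_k+o(1),\qquad \theta_k=-\epsilon_{s(k)}(k)/\gamma_{s(k)} .
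$$

The $\theta_k$ are independent, equal to $-2$ with probability $\frac13$ and to $2$ with probability $\frac23$. By the strong law,

$$
\frac1N\sum_{k=1}^N k\big(y(k)-y(k-1)\big)\to\frac29 .
$$

The left side equals $y(N)-\frac1N\sum_{k=0}^{N-1}y(k)$, which would tend to zero if $y(k)$ had a finite limit. So, with probability 1, the iterates do not converge to a point of $X^*$.

## 5. CONCLUSION

On a connected network and under Assumptions 1–3, the convergence theorem of [3] follows from consensus, two kinds of convergent series, and the monotonicity of subgradients. The argument needs no rate for the update counts or for the disagreement, and it allows $X^*$ to be unbounded. It relies on the order of the real line, where the theorem is stated. It applies coordinate by coordinate to separable vector objectives, but we make no claim about general vector problems, such as the Lasso experiment in [3].
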